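\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\matr}[1]{\mathbf{#1}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\U}{\mathsf{U}}
\newcommand{\Pf}{P_{\rm f}}

\begin{document}
\title{Throughput and Delay Limits of Bounded-Degree\\ Coded ARQ with Lost Acknowledgments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the maximum throughput of ARQ when each transmission is a function of at most $d$ source packets, selected independently of their contents. The forward and reverse links are independent Gilbert-Elliott erasure channels with positive transition probabilities. Each feedback message reports the erasure status of a fixed number of recent slots, after a fixed round-trip time. Let $C$ be the forward capacity and $a$ the fraction of slots that are both received and acknowledged. For $d\geq 2$, the maximum throughput with vanishing failure probability is $\min\{C,ad/2\}$. Uncoded ARQ achieves $a$, so combining two packets gains nothing, while combining three gains up to $50\%$. A second threshold governs delay. Below $\min\{C,a(d+1)/3\}$ the optimal failure probability decays exponentially in the deadline, and strictly between the two thresholds it decays polynomially. The converses cover nonlinear and adaptive protocols. Both thresholds are achieved, with XORs and a peeling decoder, by a selective-repeat scheme that drops each packet after two or three acknowledgments.
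\end{abstract}

\section{Introduction}
\label{intro}

Selective-repeat (SR) Automatic Repeat reQuest (ARQ) reaches the capacity of a packet erasure channel when the sender learns the fate of every transmission. On wireless links the reverse channel also loses packets. If an acknowledgment (ACK) covers only a few transmissions, a sender that hears nothing cannot tell a lost packet from a lost ACK, and it spends slots on packets that the receiver already has. Coding can avoid this waste, because a combination of several packets may be useful whichever of them are missing. The number of source packets in a combination is its \emph{degree}. Small degrees keep headers short and encoders simple.

Uncoded SR ARQ with Markov erasures in both directions was analyzed in \cite{AN07}. Malak, M\'edard and Yeh \cite{MMY18} extended the analysis to a coded protocol and found gains in throughput and delay. They assume cumulative feedback, but point out that in practice a lost ACK forces a retransmission, and they leave open the optimization of coded schemes of minimal complexity. Later work studies codes on two packets \cite{Tiny19} and adaptive coding windows \cite{CMBM20}. Acknowledgments that cover several past packets are considered in \cite{KV17}, and XOR schemes for intermittent feedback are proposed in \cite{BSR19,CB22}. These works evaluate particular protocols. They do not determine what the best protocol of a given degree can achieve.

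Without feedback, codes of bounded degree have an error floor \cite{Sho06,MCW14}, even when they are spatially coupled \cite{AU11}. LT codes \cite{Luby02} use unbounded degrees, as do the feedback-assisted codes of \cite{BDS07}. Raptor codes \cite{Sho06} remove the floor with a precode. The construction closest to ours is that of Sakata, Kasai and Sakaniwa \cite{SKS13,SKS14}, who reach capacity with bounded-degree XORs of spatially coupled precoded symbols. Precoded symbols depend on unboundedly many source packets, so those codes have low complexity but do not have bounded degree in our sense.

In this paper, we find the exact maximum throughput for every degree when the feedback reports the erasure status of a fixed number of slots. We also find the exact throughput above which the required delay is no longer logarithmic in the inverse failure probability. In particular, any positive fraction of surviving ACKs allows capacity to be reached with bounded degree and no precode. The reason is that the acknowledged transmissions can take over the role of the parity checks of a precode, although the sender cannot choose which transmissions these will be.

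We use several established ideas. The decoding wave in our scheme is an instance of threshold saturation \cite{KRU11}, and our conserved quantity is a continuous-time version of the potential functions in \cite{TTK12,YJNP12}. The effect of degree-two variables on minimum distance and on small stopping sets is known from sparse-graph codes \cite{OTA07,AT10,OVZ05}. The last step of Lemma~\ref{deficient} is a known fact about small dense subgraphs \cite{GGS23}, whose short proof we include.

\section{System Model}
\label{model}

As in \cite{MMY18}, time is slotted and the two links are independent stationary Gilbert-Elliott (GE) channels. Each has a two-state transition matrix $\matr{P}$, a stationary vector $\pi$, and an error matrix $\matr{P}_1=\matr{P}\,{\rm diag}\{\epsilon_G,\epsilon_B\}$. The links may have different parameters. We assume that both transition matrices have positive entries, that the forward erasure rate $\epsilon$ lies in $(0,1)$, and that the reverse erasure rate is less than $1$. Memoryless channels are included. The forward capacity is $C=1-\epsilon$.

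The feedback message for slot $t$ states which of the slots $t-w+1,\dots,t$ were erased. Unless it is lost, the sender can use it from slot $t+k$ on, where $k\geq1$ is the round-trip time (RTT). The case $w=1$ is per-packet ACK/NACK, and cumulative feedback corresponds to $w\to\infty$. A slot is \emph{reported} if one of the $w$ messages covering it gets through. This has probability
\begin{align}
\label{gamma}
\gamma=1-\pi^{(r)}\big(\matr{P}_1^{(r)}\big)^w\matr{1}>0,
\end{align}
where $(r)$ refers to the reverse link. A received slot has type $\A$ if it is reported, and type $\U$ otherwise. The fraction of $\A$-slots is
\begin{align}
a=\gamma C.\nonumber
\end{align}
We use two properties of the channels.
\begin{itemize}
\item {\bf (C1) Concentration.} Fix $\delta>0$. Among $N$ consecutive slots, the number of slots of each type is within $\delta N$ of its mean with probability $1-e^{-\Omega(N)}$. The same holds along an arithmetic progression of fixed step. Indeed, the type is a function of an irreducible aperiodic finite Markov chain \cite[Sect.~3.1]{DZ98}.
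\item {\bf (C2) Uncertainty.} Given all other outcomes on both links, a forward slot is erased with probability at least a constant $\theta\in(0,1)$. Conditioning on the two neighboring hidden states gives $\theta=p_{\min}^2\max\{\epsilon_G,\epsilon_B\}$, where $p_{\min}$ is the smallest forward transition probability.
\end{itemize}

The sender has $n$ independent packets, each uniform on the set $\mathcal{W}$ of bit strings of a given length. In slot $t$, a \emph{protocol of degree $d$} chooses a set $J_t$ of at most $d$ packets and a function $f_t:\mathcal{W}^{J_t}\to\mathcal{W}$, and transmits the value of $f_t$. We say that slot $t$ \emph{uses} the packets in $J_t$. The choice of $(J_t,f_t)$ may depend on the available feedback and on independent random bits, but not on the packet contents. Headers are not charged. In the converses the receiver knows every $(J_t,f_t)$. In our scheme it needs only $J_t$ for the received slots.

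For a throughput $\eta>0$ and a deadline of $N$ slots, let $n=\lceil\eta N\rceil$. Let $\Pf(N)$ be the infimum, over protocols of degree $d$ and all decoders, of the probability that some packet is not decoded correctly at the deadline. Asymptotic notation refers to $N\to\infty$ with the channels, $k$, $w$, $d$ and $\eta$ fixed. No constant depends on the packet length.

\section{Limits on Throughput and Delay of Coded ARQ}
\label{limits}

For $d\geq2$, define
\begin{align}
\eta_{\exp}=\min\Big\{C,\frac{d+1}{3}\,a\Big\},\quad
\eta_{\max}=\min\Big\{C,\frac d2\,a\Big\}.\nonumber
\end{align}
For $d=1$, let $\eta_{\exp}=\eta_{\max}=a$.

\begin{theorem}
\label{main}
In the model of Sect.~\ref{model}, the following hold.
\begin{enumerate}
\item[(a)] If $0<\eta<\eta_{\exp}$, then $\Pf(N)=e^{-\Theta(N)}$.
\item[(b)] If $\eta_{\exp}<\eta<\eta_{\max}$, then $\Pf(N)=N^{-\Theta(1)}$.
\item[(c)] If $\eta>\eta_{\max}$, there is $\beta>0$ such that every protocol of degree $d$ fails on more than $\beta N$ packets with probability $1-e^{-\Omega(N)}$.
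\end{enumerate}
The upper bounds in (a) and (b) are attained by protocols that send XORs of packets, ignore NACKs, and are decoded with at most $dN$ packet XORs.
\end{theorem}

\paragraph{Throughput}
If $\gamma<1$, capacity is achievable exactly when $d\geq2/\gamma$. It is achievable with exponential reliability at all lower throughputs exactly when $d\geq3/\gamma-1$. The RTT does not affect either threshold, and burstiness enters only through (\ref{gamma}).

\paragraph{Delay}
As $p\to0$, the shortest deadline with failure probability at most $p$ is $\Theta(\log(1/p))$ in case (a) and $(1/p)^{\Theta(1)}$ in case (b).

The thresholds have a simple meaning. Vanishing failure probability requires two ACKs per packet on average, and one ACK serves $d$ packets. Exponential reliability further requires that the packets with only two ACKs do not outnumber the $\A$-slots. We prove the converses now, and the achievability in Sects.~\ref{scheme}--\ref{last}.

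In a bipartite graph of packets and slots, call a set $S$ of packets \emph{deficient} if it has fewer than $|S|$ neighbors.

\begin{lemma}
\label{deficient}
For $d\geq2$ and $\Delta,\delta>0$ there is $K$ with the following property. Consider $n$ packets of degree at most $\Delta$ and $m\leq N$ slots of degree at most $d$, where $N\geq2$.
\begin{enumerate}
\item[(i)] If $n\geq dm/2+\delta N$, there is a deficient set of size at most $K$.
\item[(ii)] If $n\geq(d+1)m/3+\delta N$, there is one of size at most $K\log N$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $n_j$ count the packets of degree $j$. A packet of degree $0$ forms a deficient set, and so do two packets of degree $1$ with the same slot. If there is neither and $n_1\geq\delta N$, delete all packets of degree $1$ together with their slots. Both hypotheses persist, because equally many packets and slots are deleted and $d/2\geq(d+1)/3\geq1$. A deficient set $S$ of the new graph gives one of size at most $(1+\Delta)|S|$ in the old graph: add the degree-one packet of each deleted slot adjacent to $S$. There are at most $1/\delta$ such rounds. At the cost of a constant factor in size, we may therefore assume that $n_0=0$ and $n_1<\delta N$.

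Counting edges gives $dm\geq2n-n_1$. This contradicts the hypothesis of (i), so in that case a deficient set has already been found. Under (ii), the count $dm\geq3n-2n_1-n_2$ gives $n_2\geq m+\delta N\geq(1+\delta)m$.

View the packets of degree $2$ as edges of a multigraph on the slots. Take a minimal nonempty induced subgraph with at least $1+\delta$ edges per vertex. It is connected, has minimum degree at least $2$, and has a vertex of degree at least $3$. It has no $\lceil1/\delta\rceil$ consecutive vertices of degree $2$, since deleting them would preserve the density. Suppress the vertices of degree $2$. The result has minimum degree at least $3$, and each edge stands for at most $\lceil1/\delta\rceil$ packets.

Let $B_j$ be the ball of radius $j$ around a fixed vertex. Then $B_{j+1}$ spans at least $\frac32|B_j|$ edges, and $|B_{j+1}|<\frac32|B_j|$ for some $j\leq\log_{3/2}N$. For this $j$, the ball $B_{j+1}$ has two edges outside a breadth-first tree. These edges, with the tree paths from their ends to the root, form a subgraph with $O(\log N)$ edges and fewer vertices than edges. Restoring the suppressed vertices preserves both properties and gives the deficient set.
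\end{IEEEproof}

\begin{IEEEproof}[Proof of the converses in Theorem~\ref{main}]
Condition on the channel outcomes and the sender's random bits. This fixes every $(J_t,f_t)$ and leaves the packets uniform. Suppose that a set $D$ of packets is used in at most $|D|-s$ received slots, and let $E\subseteq D$ with $|E|\leq s$. Given the packets outside $D\setminus E$, the receiver's observation takes at most $|\mathcal{W}|^{|D|-s}$ values. Hence
\begin{align}
\label{guess}
\mathbb{P}(\text{all of }D\setminus E\text{ is decoded correctly})\leq2^{|E|-s}.
\end{align}
By (C2), all slots are erased with probability at least $\theta^N$. Thus $\Pf(N)\geq\theta^N/2$, which is the lower bound in (a).

Let $\mathcal{V}$ consist of the reverse outcomes, the forward outcomes of the reported slots, and the sender's random bits. It determines every $J_t$ and the set of $\A$-slots, whose size we denote by $m$. Given $\mathcal{V}$ and any other forward outcomes, an unreported slot is erased with probability at least $\theta$.

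In (b) we have $\eta>a(d+1)/3$. By (C1), for some $\delta>0$ we have $n\geq(d+1)m/3+3\delta N$ with probability $1-e^{-\Omega(N)}$. Discard the packets used in more than $\Delta=d/\delta$ slots of any kind. There are at most $\delta N$ of them. Apply Lemma~\ref{deficient}(ii) to the remaining packets and the $\A$-slots. We obtain a deficient set $D$, determined by $\mathcal{V}$, that is used in at most $\Delta K\log N$ slots in total. With probability at least $\theta^{\Delta K\log N}$, the unreported ones among them are all erased. Then (\ref{guess}) applies with $s=1$ and $E=\emptyset$. Hence $\Pf(N)\geq N^{-O(1)}$.

For (c) we may assume $d\geq2$, since a protocol of degree $1$ also has degree $2$. Suppose first that $\eta>ad/2$. For some $\delta>0$ we have $n\geq dm/2+3\delta N$ with probability $1-e^{-\Omega(N)}$. Discard the heavily used packets as above. Find a deficient set by Lemma~\ref{deficient}(i), discard it along with all packets that share any slot with it, and repeat. Each step discards $O(1)$ packets, so we obtain $\Omega(N)$ disjoint deficient sets, no two of which are used in a common slot.

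For each set, consider the event that all its unreported slots are erased. Given $\mathcal{V}$, these events stochastically dominate independent events of probability $\theta^{\Delta K}$. So for some $\beta'>0$, at least $\beta'N$ of them occur with probability $1-e^{-\Omega(N)}$. The union $D$ of the corresponding sets satisfies (\ref{guess}) with $s\geq\beta'N$. If instead $\eta>C$, then (C1) gives the same conclusion with $D$ the set of all packets.

Choose $\beta\leq\beta'/3$ so small that there are at most $2^{\beta'N/3}$ sets $E$ of size at most $\beta N$. Summing (\ref{guess}) over these sets proves (c).
\end{IEEEproof}

Part (c) remains true if the receiver may also send $o(N)$ arbitrary bits without loss at prescribed times. A sender that guesses these bits is a protocol in our model, and its guess is right with probability $2^{-o(N)}$. We make no such claim for (b).

\section{Coded ARQ Scheme with Acknowledgment Quotas}
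\label{scheme}

We first remove the feedback delay. Split the packets evenly among $k+w$ interleaved copies of the scheme. Before a copy transmits again, it knows whether its previous slot had type $\A$, and (C1) holds for each copy. It suffices to treat one copy, with $N$ slots and $n\leq\eta N+O(1)$ packets.

Repeating each packet until an $\A$-slot occurs achieves every $\eta<a$ with failure probability $e^{-\Omega(N)}$. This settles $d\leq2$, so let $d\geq3$.

The sender's window has $d$ \emph{lanes}, and lane $i$ has a \emph{quota} $q_i$. We use two choices, for polynomial and for exponential reliability:
\begin{align}
\text{Scheme P:}\quad&(q_1,\dots,q_d)=(2,2,2,\dots,2),\nonumber\\
\text{Scheme E:}\quad&(q_1,\dots,q_d)=(2,2,3,\dots,3).\nonumber
\end{align}
Let $\rho=\sum_i1/q_i$, which equals $d/2$ and $(d+1)/3$, respectively. Fix $\eta<\min\{C,\rho a\}$. The sender may relabel each $\A$-slot as a $\U$-slot independently with a fixed probability, which preserves (C1). Keeping the symbols $a$ and $\gamma=a/C$ for the reduced values, we may therefore assume $\eta<\rho a<C$. With $b=(C-a)/a$, this gives
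\begin{align}
\label{slack}
1+b=1/\gamma>\rho.
\end{align}
Choose a constant $L$ such that $a(\rho L-d-1)>\eta(L+d+3)$, and put
\begin{align}
M=\lfloor aN/(L+d+3)\rfloor,\qquad\Lambda=L/a.\nonumber
\end{align}

Each lane consists of $M$ registers. A register holds a packet and a counter. The scheme has three stages.
\begin{itemize}
\item {\bf Initialization.} Every register holds an all-zero dummy packet, known to the receiver. The counters are independent, and uniform on $\{0,\dots,q_i-1\}$ in lane $i$.
\item {\bf Coding phase.} In each of $\lfloor\Lambda M\rfloor$ slots, the sender picks one register from every lane, uniformly and independently, and transmits the XOR of the $d$ packets. If the slot has type $\A$, the $d$ counters increase by one. A register whose counter reaches its quota \emph{retires} its packet, loads the next source packet, and resets its counter to $0$.
\item {\bf Closing phase.} In the remaining slots, a list of packets is sent by uncoded ARQ.
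\end{itemize}
A register in lane $i$ with $j$ picks of type $\A$ loads at least $j/q_i-1$ packets. By (C1), at least $(\rho L-d-1)M\geq n$ packets are therefore loaded with probability $1-e^{-\Omega(N)}$. If the source runs out, the sender loads filler packets, which we treat as source packets.

The \emph{schedule graph} joins each slot of the coding phase to the $d$ registers it picks. It is independent of the channels. A slot is \emph{marked} if it lies on a cycle of this graph with at most $g=c_0\log M$ slots, where $c_0>0$ is a small constant.

\begin{lemma}
\label{schedule}
(i) With probability $1-O(M^{-1/2})$, at most $M/d$ slots are marked. (ii) For every $\xi>0$ there is $\nu_0>0$ such that, with probability $1-o(1)$, every subgraph of the schedule graph with $1\leq v\leq\nu_0M$ vertices has fewer than $(1+\xi)v$ edges.
\end{lemma}

\begin{IEEEproof}
The expected number of cycles with $j$ slots is at most $(d\Lambda)^j$. The expected number of marked slots is thus at most $g^2(d\Lambda)^g=O(M^{1/2})$ for small $c_0$, and Markov's inequality gives (i).

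Any $j$ given edges are present with probability at most $M^{-j}$. For $j=\lceil(1+\xi)v\rceil$ and $v\leq M/e$, the expected number of subgraphs with $v$ vertices and $j$ edges is at most
\begin{align}
\Big(\frac{e(\Lambda+d)M}{v}\Big)^v\binom{v^2}{j}M^{-j}\leq\big[K_0(v/M)^\xi\big]^v\nonumber
\end{align}
for a constant $K_0$. If $\nu_0\leq1/e$ and $K_0\nu_0^\xi\leq1/2$, the sum over $v\leq\nu_0M$ is $o(1)$.
\end{IEEEproof}

The \emph{packet graph} joins each received slot of the coding phase to the source packets it uses. Replacing each packet by its register maps its edges injectively into the schedule graph. A nonempty subgraph of minimum degree at least $2$ has an image of minimum degree at least $2$, and this image contains a cycle. We record the consequence.
\begin{itemize}
\item {\bf (G)} A nonempty subgraph of the packet graph with minimum degree at least $2$ and no marked slot has more than $g$ slots.
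\end{itemize}

The closing list contains the packets left in the registers and the packets used in marked slots. In Scheme E it also contains the following \emph{cut packets}. View the other source packets of lanes $1$ and $2$ as edges between their two $\A$-slots. This graph has maximum degree at most $2$ and at most $\Lambda M$ edges. By (G), its cycles are longer than $K_1=\lceil2\Lambda\rceil$ when $M$ is large. The sender cuts at most $2\Lambda M/K_1\leq M$ edges so that only paths with fewer than $K_1$ edges remain.

Under Lemma~\ref{schedule}(i), the list has at most $(d+2)M$ packets. At least $(d+3)M/a$ slots remain, so by (C1) the list is delivered with probability $1-e^{-\Omega(N)}$.

The receiver decodes by \emph{peeling}: it repeatedly solves a received slot that uses exactly one unknown packet. Suppose that the list is delivered and peeling does not recover all loaded packets. Then the unknown packets form a \emph{stopping set}, by which we mean a nonempty set of retired source packets, none on the list, such that no received slot uses exactly one of them. Each such packet in lane $i$ has exactly $q_i$ slots of type $\A$.

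\section{Analysis of the Coded ARQ Scheme}
\label{analysis}

We first show that peeling recovers almost all packets.

\begin{proposition}
\label{bulk}
Fix $\nu>0$, and give the decoder the packets left in the registers. In both schemes, with probability $1-e^{-\Omega(M)}$, at most $\nu M$ received slots use a packet that peeling does not recover.
\end{proposition}

\paragraph{Density Evolution}
Call the sequence of slot types \emph{$\zeta$-regular} if, in every interval of the coding phase, the numbers of $\A$-slots and $\U$-slots are within $\zeta M$ of their means. For fixed $\zeta>0$, this has probability $1-e^{-\Omega(M)}$ by (C1).

Assign to the $j$th slot the time $aj/M\in[0,L]$, and remove the erased slots from the schedule graph. Condition on a $\zeta$-regular sequence, and let $M\to\infty$ and $\zeta\to0$. Each slot picks a given register independently with probability $1/M$. Hence the $\A$-picks and $\U$-picks of the register converge to independent Poisson processes of rates $1$ and $b$. An exploration to fixed depth meets some register twice with vanishing probability. The neighborhood of a register therefore converges in law to a tree. In this tree each pick leads to $d-1$ fresh registers, one in each other lane, with uniform initial counters and with their own Poisson picks in addition to the shared one.

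On the tree, let the coding phase continue forever instead of giving the decoder the packets held at time $L$. This cannot help the packets retired before $L$, because the only earlier packets that later slots can use are those held at time $L$.

We use the usual erasure messages \cite{RU08}. In round $0$, every packet is \emph{unknown} to each of its slots. A slot \emph{resolves} a packet in round $\ell$ if none of its other packets is unknown to it in that round. A packet is unknown to a slot in round $\ell+1$ if it is not a dummy and no other slot resolves it in round $\ell$. A packet that is resolved in round $\ell$ is recovered by $\ell$ rounds of parallel peeling.

For $x\in[0,1]^d$, let the lanes be unknown independently with probabilities $x_i$. The probability that a lane other than $i$ is unknown, and the probability that at least two lanes are unknown, are
\begin{align}
\sigma_i(x)&=1-\prod\nolimits_{j\neq i}(1-x_j),\nonumber\\
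Q(x)&=1-\prod\nolimits_j(1-x_j)-\sum\nolimits_ix_i(1-\sigma_i(x)).\nonumber
\end{align}
Differentiating gives
\begin{align}
\label{dQ}
{\rm d}Q=\sum\nolimits_ix_i\,{\rm d}\sigma_i.
\end{align}

In a given round, let $x_i^Z(t)$ be the probability that the lane-$i$ packet is unknown to a slot of type $Z\in\{\A,\U\}$ at time $t$. Write $\sigma_i^Z=\sigma_i(x^Z)$ and $\lambda_i=1+b(1-\sigma_i^\U)$. For $0\leq j<q_i$, let $u_{ij}(t)$ be the probability that a register in lane $i$ has counter $j$ at time $t$ and holds a source packet that no earlier slot resolves. Let $v_{ij}(t)$ be the probability, given counter $j$, that no later slot resolves the packet held. Put $v_{i,q_i}=1$.

The counter stays uniform, so packets are loaded at rate $1/q_i$. Interpreting $\sigma_i^\A u_{i,-1}$ as $1/q_i$, we obtain
\begin{align}
u_{ij}(t)&=\int_0^te^{-\int_{t-s}^t\lambda_i}\,(\sigma_i^\A u_{i,j-1})(t-s)\,{\rm d}s,\label{ueq}\\
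v_{ij}(t)&=\int_0^\infty e^{-\int_t^{t+s}\lambda_i}\,(\sigma_i^\A v_{i,j+1})(t+s)\,{\rm d}s.\label{veq}
\end{align}
Past and future are independent given the counter, and only an $\A$-slot advances it. The next round is therefore given by
\begin{align}
\label{xeq}
x_i^\A=\sum_{j=0}^{q_i-1}u_{ij}v_{i,j+1},\qquad x_i^\U=\sum_{j=0}^{q_i-1}u_{ij}v_{ij}.
\end{align}

The update (\ref{ueq})--(\ref{xeq}) is monotone in $(x^\A,x^\U)$. It maps nondecreasing functions of $t$ to nondecreasing functions, and it preserves equality between lanes of equal quota. Starting from the constant $1$, the iterates thus decrease to a limit with both properties. By dominated convergence, this limit is a fixed point of the update.

Let $t\to\infty$ in the fixed point, and put $h_i=1/\lambda_i(\infty)\in(0,1]$. Then $u_{ij}\to h_i(\sigma_i^\A h_i)^j/q_i$ and $v_{ij}\to(\sigma_i^\A h_i)^{q_i-j}$. With $p_i=v_{i0}(\infty)$, the limiting values satisfy
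\begin{align}
\label{stat}
\begin{aligned}
x_i^\A&=h_i^{q_i}(\sigma_i^\A)^{q_i-1},&p_i&=x_i^\A\sigma_i^\A,\\
x_i^\U&=h_ip_i,&1/h_i&=1+b(1-\sigma_i^\U).
\end{aligned}
\end{align}

\paragraph{Stationary States}
The next lemma says that a nonzero stationary state has more unsolved equations than unknown packets. This is where (\ref{slack}) is used.

\begin{lemma}
\label{count}
Suppose that a solution of (\ref{stat}) is equal in lanes of equal quota and has $x^\A\neq0$. Then, in both schemes,
\begin{align}
\sum\nolimits_ip_i/q_i<Q(x^\A)+bQ(x^\U).\nonumber
\end{align}
\end{lemma}

\begin{IEEEproof}
Write $x_i$, $\sigma_i$ and $Q$ for the values at $x^\A$. By (\ref{stat}), one positive coordinate forces all $x_i$, $\sigma_i$ and $x_i^\U$ to be positive.

\emph{Step 1: $Q^2\geq x_i\sigma_i^3$ for every $i$.} This step uses only the equality between lanes of equal quota and, for Scheme E with $d=3$, the bound $x_3\leq\sigma_3^2$ from (\ref{stat}). By continuity we may assume that all $x_j<1$. Put $l_j=-\log(1-x_j)$ and $l=\sum_{j\neq i}l_j$, so that $\sigma_i=1-e^{-l}$.

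Suppose first that $l_j\leq l/2$ for all $j\neq i$. Convexity gives $\sum_{j\neq i}(e^{l_j}-1)\leq2(e^{l/2}-1)$. The probability that at least two lanes other than $i$ are unknown is then
\begin{align}
1-e^{-l}\Big(1+\sum\nolimits_{j\neq i}(e^{l_j}-1)\Big)\geq(1-e^{-l/2})^2=\tau\sigma_i,\nonumber
\end{align}
where $\tau=(1-e^{-l/2})/(1+e^{-l/2})$ and $\sigma_i=4\tau/(1+\tau)^2$. Conditioning on lane $i$ gives $Q/\sigma_i\geq\tau+(1-\tau)x_i$. If $\tau\geq1/2$, this is at least $(1+x_i)/2\geq\sqrt{x_i\sigma_i}$. If $\tau<1/2$, its square is at least $4\tau(1-\tau)x_i\geq x_i\sigma_i$, because $(1-\tau)(1+\tau)^2\geq1$.

Now suppose that $l_j>l/2$ for some $j\neq i$. Then no lane outside $\{i,j\}$ has quota $q_j$. If $q_i=q_j$, then $x_j=x_i$ and $\sigma_i\leq1-(1-x_i)^2\leq2x_i$. Otherwise we are in Scheme E with $d=3$ and $j=3$. There $x_3\leq\sigma_3^2\leq4x_i^2$, so again $\sigma_i=x_i+(1-x_i)x_3\leq2x_i$. In both cases another lane has the same value as lane $i$, and inclusion-exclusion over these two lanes gives $Q\geq2x_i\sigma_i-x_i^2$. With $s^2=x_i/\sigma_i\in[1/2,1]$ and $s>0$, we get $Q/\sigma_i^2\geq s^2(2-s^2)\geq s$, because $2s-s^3-1=(1-s)(s^2+s-1)\geq0$. This completes Step 1.

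\emph{Step 2.} Let $\phi_i=p_i/Q\in(0,1]$. By Step 1 and (\ref{stat}), $\phi_i^2\leq x_i/\sigma_i\leq h_i^{q_i}$. All quotas are at least $2$, so the weighted AM-GM inequality gives
\begin{align}
\frac{q_ih_i\phi_i+q_jh_j\phi_j}{q_i+q_j}\geq\big(\phi_i^{q_i+2}\phi_j^{q_j+2}\big)^{\frac1{q_i+q_j}}\geq\phi_i\phi_j.\nonumber
\end{align}
Multiply by $Q(1/q_i+1/q_j)/2$ and sum over all $i,j$. This yields
\begin{align}
\label{amgm}
\rho\sum\nolimits_ih_ip_i\geq\kappa(x^\A)\sum\nolimits_ip_i/q_i,
\end{align}
where $\kappa(x)=\sum_ix_i\sigma_i(x)/Q(x)$.

\emph{Step 3.} The quantity $\kappa(x)$ is the mean number of unknown lanes, given that at least two are unknown. It is nondecreasing in each coordinate. To see this, let $Y$ count the unknown lanes other than $i$. Then $\kappa$ is an average of $\mathbb{E}[Y\mid Y\geq2]$ and $\mathbb{E}[Y+1\mid Y\geq1]$, and the weight of the second term increases with $x_i$. A sum of independent Bernoulli variables has a log-concave distribution, so $\mathbb{E}[Y-1\mid Y\geq1]\geq\mathbb{E}[Y-2\mid Y\geq2]$. The second term is therefore at least the first.

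Since $x^\U\leq x^\A$ coordinatewise, (\ref{stat}) now gives
\begin{align}
\kappa(x^\A)\big[Q(x^\A)+bQ(x^\U)\big]&\geq\sum\nolimits_i(p_i+bx_i^\U\sigma_i^\U)\nonumber\\
&=(1+b)\sum\nolimits_ih_ip_i.\nonumber
\end{align}
Together with (\ref{slack}) and (\ref{amgm}), this proves the lemma.
\end{IEEEproof}

\begin{lemma}
\label{wave}
The limit of the density evolution is identically zero.
\end{lemma}

\begin{IEEEproof}
At the fixed point, $u$ and $v$ are Lipschitz, and hence so are $x^\A$ and $x^\U$. By (\ref{ueq})--(\ref{xeq}), all of them are then continuously differentiable, with
\begin{align}
u_{ij}'&=\sigma_i^\A u_{i,j-1}-\lambda_iu_{ij},\nonumber\\
-v_{ij}'&=\sigma_i^\A v_{i,j+1}-\lambda_iv_{ij}.\nonumber
\end{align}
Let $H_i=v_{i0}/q_i+\sigma_i^\A x_i^\A-\lambda_ix_i^\U$. Substitute (\ref{xeq}), and view $H_i$ as a function of $u$, $v$, $\sigma_i^\A$ and $\sigma_i^\U$. Then $\partial H_i/\partial v_{ij}=u_{ij}'$ and $\partial H_i/\partial u_{ij}=-v_{ij}'$ for $0\leq j<q_i$. The contributions of $u$ and $v$ to the time derivative cancel, and
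\begin{align}
H_i'=x_i^\A(\sigma_i^\A)'+b\,x_i^\U(\sigma_i^\U)'.\nonumber
\end{align}
By (\ref{dQ}), the quantity $H=\sum_iH_i-Q(x^\A)-bQ(x^\U)$ is constant in $t$.

At $t=0$ we have $u=0$, so $H=\sum_iv_{i0}(0)/q_i\geq0$. As $t\to\infty$, (\ref{stat}) gives $H=\sum_ip_i/q_i-Q(x^\A)-bQ(x^\U)$. Lemma~\ref{count} therefore forces $x^\A(\infty)=0$, and then $x^\U(\infty)=0$. Both functions are nonnegative and nondecreasing, so they vanish everywhere.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{bulk}]
On the tree, the expected number of packets loaded into a lane-$i$ register before time $L$ and not resolved in round $\ell$ is $q_i^{-1}\int_0^Lv_{i0}(t)\,{\rm d}t$, with $v$ taken from that round. By Lemma~\ref{wave} and (\ref{veq}), this tends to $0$ as $\ell\to\infty$.

In the schedule graph without the erased slots, call a register \emph{good} if all registers within distance $2\ell$ of it have degree at most $\Delta$, and all its packets are known after $\ell$ rounds of peeling. This depends only on the counters and picks of those registers, and on the pick times only through their order. Given $\nu'>0$, choose $\ell$, then $\Delta$, then $\zeta$. For large $M$ and every $\zeta$-regular sequence, each register is then good with probability at least $1-\nu'/(2d)$.

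Changing the picks of one slot, or one initial counter, involves at most $2d$ registers. Any register whose status changes is joined to one of these, before or after the change, by a path of length at most $2\ell$ through registers of degree at most $\Delta$. So the number of good registers changes by $O(1)$. By the bounded differences inequality \cite{McD89}, all but $\nu'M$ registers are good with probability $1-e^{-\Omega(M)}$.

A slot picks from a given set of at most $\nu'M$ registers with probability at most $\nu'$. The probability that some such set is picked by more than $\nu M$ slots is therefore at most $2^{dM}2^{\Lambda M}(\nu')^{\nu M}$. This is $e^{-\Omega(M)}$ when $\nu'$ is small.
\end{IEEEproof}

\section{Recovery of the Remaining Packets}
\label{last}

By Proposition~\ref{bulk}, it remains to exclude stopping sets that are used in at most $\nu M$ received slots, for some $\nu>0$ of our choice.

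\paragraph{Scheme E}
Let $\xi=1/(6K_1+6)$. The sender draws its schedule in advance, conditioned on both events of Lemma~\ref{schedule}. These have joint probability at least $1/2$ for large $M$, so all our $e^{-\Omega(M)}$ bounds remain valid. Take $\nu=\nu_0/(d+1)$.

Suppose that a stopping set used in at most $\nu M$ received slots has $s_2$ packets of quota $2$ and $s_3$ of quota $3$. With its $\A$-slots, it forms a subgraph with $j=2s_2+3s_3$ edges and $v\leq\nu_0M$ vertices. Every slot in this subgraph has degree at least $2$, so
\begin{align}
v\leq s_2+s_3+j/2=2s_2+\tfrac52s_3,\qquad j-v\geq s_3/2.\nonumber
\end{align}
The packets of quota $2$ form disjoint paths with fewer than $K_1$ edges each. Both ends of each path are $\A$-slots that must also use one of the $s_3$ packets. There are thus at most $3s_3/2$ paths, and $s_2\leq3K_1s_3/2$. It follows that $v\leq(3K_1+3)s_3$ and $j\geq(1+\xi)v$.

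The image of this subgraph in the schedule graph has the same number of edges and no more vertices, which contradicts Lemma~\ref{schedule}(ii). Hence Scheme E fails with probability $e^{-\Omega(N)}$. This proves Theorem~\ref{main}(a).

\paragraph{Scheme P}
Here (\ref{slack}) gives $\gamma<2/d$, so $(d-1)\gamma^2<1$. This plays the role of the stability condition in \cite{OVZ05,SKS13}. Fix $\mu$ with $\gamma^2<\mu<1/(d-1)$.

Condition on a $\zeta$-regular sequence of types, and number the received slots consecutively. Any $j$ consecutive ones include at most $\gamma j+3\zeta M$ slots of type $\A$. Writing $e^{-j/M}=\int_{j/M}^\infty e^{-y}\,{\rm d}y$, we obtain for every $t$
\begin{align}
\label{kernel}
\frac1M\sum_{s<t,\ s\text{ of type }\A}e^{-|t-s|/M}\leq\gamma_1:=\gamma+3\zeta.
\end{align}
The same bound holds for the sum over $s>t$.

A \emph{shape} is a lane together with a set $T$ of received slots, exactly two of which have type $\A$. It \emph{occurs} if $T$ is the set of received slots that use some retired source packet of that lane. A family of shapes is \emph{admissible} if it covers at most $\nu M$ slots and its shapes in each lane are disjoint.

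\begin{lemma}
\label{weights}
For all sufficiently small $\zeta,\nu>0$ there are weights $\omega(T)\leq2M^{1-|T|}$, with $\sum_{t'}\omega(\{t,t'\})\leq\mu$ for every $t$, such that all shapes of an admissible family occur with probability at most the product of their weights.
\end{lemma}

\begin{IEEEproof}
The lanes are independent given the types, so consider shapes $T_1,\dots,T_l$ in one lane. Here $l\leq\nu M$. With probability $\prod_jM^{1-|T_j|}$, the slots of each $T_j$ pick a common register $R_j$. Given this event, the $R_j$ are independent and uniform, and so are the picks of the other slots, which we call \emph{free}.

Condition on the $R_j$. Let $I$ be the set of $j$ for which $|T_j|=2$ and $R_j$ differs from all other $R_{j'}$. Suppose that $T_j=\{t<t'\}$ occurs, where $j\in I$. Its packet was loaded at a free $\A$-slot $s<t$ that picked $R_j$. No free slot between $s$ and $t'$ picked $R_j$. Finally, given all picks, the initial counter of $R_j$ has the one value out of two that causes a retirement at $s$.

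Fix the loading slots for all $j\in I$. They must be distinct, and at most $2\nu M$ slots are loading slots or not free. Every other slot avoids $m$ given registers with probability at most $e^{-m/M}$. The joint probability is therefore at most the product, over $j\in I$, of $(2M)^{-1}e^{2\nu-(t'-s)/M}$. Summing over the loading slots with (\ref{kernel}) gives the bound $\prod_{j\in I}c(T_j)$, where
\begin{align}
c(\{t,t'\})=\tfrac12\gamma_1e^{2\nu}e^{-|t-t'|/M}.\nonumber
\end{align}

Put $c(T)=1$ for $|T|\geq3$. For small $\zeta$ and $\nu$, all these values lie in $[c_*,1]$, where $c_*=\gamma e^{-\Lambda}/2$. Let $Y$ count the $j$ with $R_j\in\{R_1,\dots,R_{j-1}\}$. At most $2Y$ shapes share a register with another shape, so $\prod_{j\in I}c(T_j)\leq c_*^{-2Y}\prod_jc(T_j)$. Each $R_j$ repeats an earlier register with conditional probability at most $\nu$, so $\mathbb{E}[c_*^{-2Y}]\leq(1+\nu c_*^{-2})^l$. We may therefore take
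\begin{align}
\omega(T)=(1+\nu c_*^{-2})\,c(T)\,M^{1-|T|}\nonumber
\end{align}
for shapes, and $\omega(T)=0$ for other sets. By (\ref{kernel}), the sum over $t'$ is at most $(1+\nu c_*^{-2})e^{2\nu}\gamma_1^2$. This tends to $\gamma^2<\mu$ as $\zeta,\nu\to0$.
\end{IEEEproof}

\begin{lemma}
\label{small}
There is $z>1$ such that, for sufficiently small fixed $\zeta,\nu>0$ and all $m\leq\nu M$, the expected number of connected stopping sets used in exactly $m$ received slots is $O(mz^{-m})$.
\end{lemma}

\begin{IEEEproof}
Such a stopping set gives a connected admissible family that covers each of its $m$ slots at least twice. We encode the family as a tree. Start from its first slot, the root, and process slots in order of discovery. At slot $t$, list lane by lane the shapes that contain $t$ and are not yet listed. Every other slot of such a shape is either new, and becomes a \emph{child} of $t$, or was discovered earlier. In the latter case we record a \emph{pointer}, namely its position in $\{1,\dots,m\}$ in the order of discovery. This record determines the family.

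Call a slot other than the root a \emph{leaf} if no shape is listed at it. A leaf belongs to a second shape, so it is the target of a pointer. The last slot processed is a leaf or has a pointer. If there are $p$ pointers and $f$ leaves, then $p\geq\max\{1,f\}$.

Apply Lemma~\ref{weights}, and bound every weight by $2M^{1-|T|}$, except for two-slot shapes without a pointer. Each pointer then carries a factor $1/M$, and the bound does not depend on its target. With $\alpha=\sqrt\nu$, summing over the targets gives the factor
\begin{align}
\label{pointer}
(m/M)^p\leq\frac{m}{\nu M}\,\nu^p\leq\frac{m}{\nu M}\,\alpha^{p+f}.
\end{align}

We now sum over all finite trees, allowing slots to repeat, with a factor $\alpha$ for each pointer and each leaf, and a factor $z$ for each slot. Let $X_h$ be the largest total weight of the subtrees with at most $h$ levels that start at a given nonroot slot. Put $X_0=0$. The shapes listed in one lane at a slot, together with the subtrees of their children, contribute at most
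\begin{align}
F_h=\mu X_h+2\alpha+2\sum\nolimits_{j\geq2}(\Lambda X_h+\alpha)^j.\nonumber
\end{align}
The three terms correspond to a single child, a single pointer, and $j=|T|-1\geq2$ further slots. A nonroot slot has $d-1$ lanes available, so
\begin{align}
X_{h+1}\leq z\big[\alpha+(1+F_h)^{d-1}-1\big].\nonumber
\end{align}

Choose $z>1$ with $z(d-1)\mu<1$. Then choose $K_2$ so large that $K_3:=z[1+(d-1)(\mu K_2+2)]<K_2$. If $X_h\leq K_2\alpha$, then $X_{h+1}\leq K_3\alpha+O(\alpha^2)\leq K_2\alpha$, provided that $\nu$ is small. So $X_h$ and $F_h$ are bounded uniformly in $h$ and $M$. There are at most $\Lambda M$ roots, and the total weight of all trees is therefore $O(M)$. Multiplying by $z^{-m}$ and by the factor $m/(\nu M)$ from (\ref{pointer}) proves the lemma.
\end{IEEEproof}

Every connected component of a stopping set is a stopping set. It is used in no marked slot, so by (G) it is used in more than $g=c_0\log M$ received slots. By Lemma~\ref{schedule}(i), Proposition~\ref{bulk} and Lemma~\ref{small}, Scheme P fails with probability at most
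\begin{align}
O(M^{-1/2})+e^{-\Omega(M)}+\sum\nolimits_{m>g}O(mz^{-m})=N^{-\Omega(1)}.\nonumber
\end{align}
This proves part (b) and completes the proof of Theorem~\ref{main}.

\section{Performance Evaluation}
\label{eval}

We evaluate the thresholds for the channels used in \cite{MMY18}. Both links have erasure rate $\epsilon$, with $\epsilon_G=0$ and $\epsilon_B=1$, and they leave the bad state with probability $0.3$. Then (\ref{gamma}) gives $\gamma=1-\epsilon\,(0.7)^{w-1}$. Table~\ref{tab} lists the resulting values, which hold for every RTT.

\begin{table}[h]
\centering
\caption{Thresholds $\eta_{\exp}\,/\,\eta_{\max}$, which coincide for $d\leq2$.}
\label{tab}
\begin{tabular}{cccccc}
\hline
$\epsilon$&$w$&$C$&$d\leq2$&$d=3$&$d=4$\\
\hline
0.2&1&0.8&0.640&0.800\,/\,0.800&0.800\,/\,0.800\\
0.3&1&0.7&0.490&0.653\,/\,0.700&0.700\,/\,0.700\\
0.5&1&0.5&0.250&0.333\,/\,0.375&0.417\,/\,0.500\\
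0.5&2&0.5&0.325&0.433\,/\,0.488&0.500\,/\,0.500\\
\hline
\end{tabular}
\end{table}

With per-packet feedback, XORs of three packets reach capacity exactly when at most one third of the ACKs are lost. They do so with exponential reliability exactly when at most one quarter are lost. The absence of a gain at $d=2$ does not conflict with \cite{Tiny19}, which compares particular protocols with cumulative feedback and fixed timeouts.

We determined the maximum throughput of coded ARQ at every degree when the feedback covers a fixed number of slots, and the throughput at which the required delay changes from logarithmic to polynomial in the inverse failure probability. The results are asymptotic. The window of our scheme grows in proportion to the deadline, and we have not optimized the constants or evaluated short deadlines. Open questions include the exact exponents in Theorem~\ref{main}, the behavior at the two thresholds, and the corresponding limits when the receiver may choose the contents of its feedback messages.

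\end{document}
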